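\documentclass{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ov}{\operatorname{ov}}

\title{Packing Ellipsoids with Nearly Minimal Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ ellipsoids in $\R^n$ with prescribed semi-axes, one seeks a placement in an ellipsoidal container that minimizes the largest pairwise overlap. The method of Uhler and Wright accumulates at stationary points of a relaxation of this problem. Here an algorithm is described that keeps all shapes exact and comes within $\epsilon r$ of the global minimum, where $r$ is the largest semi-axis of the packed bodies. For fixed dimension and bounded aspect ratio, this takes $\epsilon^{-O(1)}N\log^nN+2^{\epsilon^{-O(1)}}$ operations. Under a mild condition on the semi-axes, the subsequent iterates either drive the overlap to zero or converge to a single stationary point of the unrelaxed problem, which is a global solution when $\epsilon$ is small. A term exponential in a power of $1/\epsilon$ is shown to be unavoidable under the exponential time hypothesis.
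\end{abstract}

\section{Introduction}

Classical packing problems ask whether given bodies can be arranged in a container without overlap. This question is NP-hard already for circles in a square \cite{DFL}. Motivated by the arrangement of chromosomes in a cell nucleus, Uhler and Wright \cite{UW} introduced a variant in which overlap is allowed but must be kept small. The bodies and the container are ellipsoids. The overlap of a pair is the largest sum of semi-axes of an ellipsoid lying in both, and the objective $f$ is the largest overlap.

Their main result \cite[Theorem~4.6]{UW} states that a trust-region method either terminates or has only Clarke-stationary accumulation points. It concerns a relaxation in which the ellipsoids may change shape, and substantial deformations are reported in their experiments. The theorem does not assert convergence of the iterates, bound the work, or compare a positive limiting overlap with the optimal value $f^*$.

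Later work on nonsmooth optimization strengthens local conclusions of this type. Convergence of the whole sequence is known for broad classes of sequential convex methods \cite{BP,LP}, and directional stationarity can be enforced at accumulation points \cite{GH,LHP}. These results do not bound $f-f^*$. Nonlinear programming models for packing ellipsoids, solved locally \cite{BLM} or, for ellipses, by global solvers \cite{BKMPP}, carry no polynomial time guarantee.

The closest global results are approximation schemes for bin packing and knapsack problems with spheres and other fat objects \cite{MPSSW,ABGKMW,CDM,SDM}. They forbid overlap, and they gain slack by omitting objects, using extra bins, or enlarging the container. None of these is permitted here. Nor can we simply round the semi-axes, since the positions available to an ellipsoid that barely fits a long container depend very sensitively on them.

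In this paper we replace stationarity for a relaxation by near-optimality for the problem itself. Let $r$ be the largest semi-axis of the $N$ packed ellipsoids and $\kappa$ their largest aspect ratio. Our main result, Theorem~\ref{th:main}, gives a deterministic algorithm that attains
\[
f\le f^*+\epsilon r\quad\mbox{in}\quad
O\bigl((\kappa/\epsilon)^CN\log^nN+2^{(\kappa/\epsilon)^C}\bigr)\ \mbox{operations},
\]
where $C$ depends only on the dimension $n$. Shapes and containment are exact, and the size and shape of the container enter neither bound. To our knowledge, this is the first approximation scheme for the problem. The algorithm then continues with semidefinite programming steps that preserve the shapes. If no packed ellipsoid has a semi-axis equal to one of the container's, these steps either drive $f$ to zero or converge to a stationary point, which is globally optimal for small $\epsilon$. Theorem~\ref{th:hard} shows that the dependence on $\epsilon$ cannot be made polynomial unless P${}={}$NP.

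Several of our tools are borrowed. The dual description of overlap is from \cite{UW}. Cutting space into cells is a standard device \cite{HM}, as are configuration linear programs and the rounding of their basic solutions \cite{KK}; both appear in geometric packing \cite{MPSSW,CDM}. The convergence proof follows the value-function approach of Bolte and Pauwels \cite{BP}. Hiding small bodies between large ones in a row was used to prove hardness in \cite{Alt}.

Section~\ref{sec:prob} states the problem and proves two geometric lemmas. Section~\ref{sec:global} gives the approximation scheme, and Section~\ref{sec:local} gives the descent method and the main theorem. The lower bound is in Section~\ref{sec:hard}, with a supporting calculation in the appendix.

\subsection*{Notation}
The dimension $n\ge2$ is fixed, and $B$ is the closed unit ball. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $y_+=\max(y,0)$. The limiting subdifferential \cite{RW} is denoted by $\partial$. Results of \cite{UW} are numbered as in the arXiv version.

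\section{Problem Description and Preliminaries}\label{sec:prob}

An ellipsoid is a set $E=c+SB$ with $S\succ0$. Its semi-axes are the eigenvalues of $S$, and we put $\Sigma=S^2$. The distance between $c+SB$ and $c'+S'B$ is $|c-c'|+|S-S'|$; it bounds the difference of their support functions on $B$. The overlap of $E$ and $F$ is
\[
\ov(E,F):=\max\{\trace S : S\succeq0,\ c+SB\subset E\cap F\},
\]
with value $0$ if $E\cap F=\emptyset$. It is at most the sum of the semi-axes of $E$, with equality when $F=E$. By strict convexity, it vanishes when the interiors are disjoint.

The container is $\cE=RB$ with $R=\operatorname{diag}(R_1,\dots,R_n)$ and $R_1\ge\dots\ge R_n>0$. Item $i$, for $i=1,\dots,N$ with $N\ge 2$, has semi-axes $r_{i1}\ge\dots\ge r_{in}>0$. We assume $r_{ia}\le R_a$ for all $i$ and $a$, which is necessary and sufficient for every item to fit. Let $X$ be the compact set of configurations $x=(c_i,\Sigma_i)_{i=1}^N$ in which each $E_i=c_i+\Sigma_i^{1/2}B$ has the prescribed semi-axes and lies in $\cE$. The problem is
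\begin{equation}\label{eq:P}
f^*:=\min_{x\in X}f(x),\qquad f(x):=\max_{i<j}\ov(E_i,E_j).
\end{equation}
Put $r=\max_ir_{i1}$ and $\kappa=\max_ir_{i1}/r_{in}$. In Sections~\ref{sec:global} and~\ref{sec:local} we scale so that $r=1$.

The first lemma shows that overlap is H\"older continuous.

\begin{lemma}\label{lem:holder}
Let $E$ and $F$ have semi-axes in $[w,1]$, and let $E'$ and $F'$ be ellipsoids within distance $\eta$ of $E$ and $F$, respectively. Then
\[
\ov(E,F)\le\ov(E',F')+n\sqrt{2\eta/w}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\eta/w$. Let $c+SB\subset E\cap F$ have trace $t>0$, and put $s=\|S\|$, so that $t\le ns$ and $s\le1$. If $\tau:=2\delta/s^2\ge1$, then $t\le n\sqrt{2\delta}$ and we are done.

Suppose $\tau<1$. Comparing support functions shows that $E'$ contains the dilate of $E$ by $1-\delta$ about its center. Map $E$ affinely onto $B$. Then $c+SB$ becomes $\tilde c+\tilde SB$ with $\|\tilde S\|\ge s$. Since $|\tilde c\pm\tilde Su|\le1$ for $u\in B$, the parallelogram law gives $|\tilde c|\le\sqrt{1-s^2}\le1-s^2/2$. Hence
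\[
|\tilde c+(1-\tau)\tilde Su|\le\tau|\tilde c|+(1-\tau)\le1-\delta.
\]
Thus $c+(1-\tau)SB$ lies in $E'$, and likewise in $F'$. The loss in trace is $\tau t\le\sqrt\tau\,t\le n\sqrt{2\delta}$.
\end{proof}

The second lemma is the only property of the container on which the correctness of the approximation scheme depends.

\begin{lemma}\label{lem:inward}
Let $E\subset\cE$ have center $c$ and semi-axes at most $1$. Suppose that for each coordinate $a$ we have $c_a'=c_a$, or $1\le c_a'\le c_a$, or $c_a\le c_a'\le-1$. Then $E+(c'-c)\subset\cE$.
\end{lemma}
\begin{proof}
The translation does not increase the absolute value of any coordinate of any point of $E$.
\end{proof}

\section{Global Placement}\label{sec:global}

The idea is to contract an optimal configuration slightly toward the coordinate hyperplanes. This preserves containment and frees enough room to split the configuration into independent cells. The cells fall into polylogarithmically many zones, within which they can be treated as interchangeable.

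\subsection{Formulation and Algorithm}

Fix $\epsilon\in(0,1/2]$. We may assume that $1/\epsilon$ is an integer and round $\kappa$ up to an integer. Set
\[
w=\frac{\epsilon}{n\kappa},\qquad \eta=\frac{w\epsilon^2}{32n^2},\qquad
L=\lceil14/\eta\rceil+1,\qquad T=2L+2.
\]
Consider the ellipsoids with center in $[-L,L]^n$ and semi-axes in $[w,1]$. A grid in the parameters $(c,S)$ gives a finite subfamily $\cG$ that contains a member within distance $\eta$ of each of them. Its size $p$ is $(\kappa/\epsilon)^{O(1)}$.

We call $j\in\Z^n$ a \emph{cell}, and associate with it the translates $G+Tj$, $G\in\cG$. Translates belonging to different cells have disjoint interiors.

Let $J_0=L(L+1)p$ and $J_{s+1}=J_s+\lfloor J_s/L\rfloor$. Partition $\Z$ into the singletons $\{j\}$ with $|j|<J_0$, the intervals $[J_s,J_{s+1})$, and the negatives of these intervals. Keep only the parts that meet $[-2N,2N]$; there are $O(J_0+L\log N)$ of them. A \emph{zone} $z$ is a product of $n$ kept parts, and $|z|$ is its number of cells. The zone is \emph{small} if $|z|=1$ and \emph{large} otherwise. Let $j_z$ be the cell of $z$ whose coordinates are largest in absolute value.

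A pair $(z,G)$ with $G\in\cG$ is \emph{admissible} for item $i$ if some ellipsoid $E$ with the semi-axes of item $i$ lies within distance $\eta$ of $G$ and satisfies $E+Tj_z\subset\cE$. By Lemma~\ref{lem:inward}, we then have
\begin{equation}\label{eq:zone}
E+Tj\subset\cE\qquad\mbox{for every $j\in z$.}
\end{equation}

Now fix a threshold $t\ge0$. Item $i$ is \emph{light} if $\sum_ar_{ia}\le t+\epsilon$, and \emph{heavy} otherwise. Heavy items have semi-axes in $[w,1]$. A \emph{pattern} is a subset $\pi\subset\cG$, possibly empty, in which any two distinct members have overlap at most $t+\epsilon/2$.

We introduce nonnegative variables $u_{z,\pi}$, which count the cells of $z$ that carry $\pi$, and $v_{i,z,G}$, defined for heavy $i$ and pairs $(z,G)$ admissible for $i$. The constraints are
\begin{subequations}\label{eq:sys}
\begin{align}
&\textstyle\sum_\pi u_{z,\pi}=1,\quad u_{z,\pi}\in\{0,1\}, &&\mbox{$z$ small},\label{eq:sysa}\\
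&\textstyle\sum_\pi u_{z,\pi}\le|z|-p, &&\mbox{$z$ large},\label{eq:sysb}\\
&\textstyle\sum_{z,G}v_{i,z,G}=1, &&\mbox{$i$ heavy},\label{eq:sysc}\\
&\textstyle\sum_iv_{i,z,G}\le\sum_{\pi\ni G}u_{z,\pi}, &&\mbox{all $z$ and $G$}.\label{eq:sysd}
\end{align}
\end{subequations}
Only the variables in (\ref{eq:sysa}) are required to be integers.

\begin{algorithm}[h]
\caption{Global Placement with Tolerance $\epsilon$}\label{alg:global}
\begin{algorithmic}
\FOR{$t=0,\epsilon,2\epsilon,\dots$}
\IF{the system (\ref{eq:sys}) has a solution}
\STATE round it as in Lemma~\ref{lem:sound}, return the configuration, and {\bf stop};
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical Results}

\begin{lemma}\label{lem:sound}
A solution of (\ref{eq:sys}) can be converted into $x\in X$ with $f(x)\le t+\epsilon$.
\end{lemma}
\begin{proof}
Fix $v$. For each large zone $z$, minimize $\sum_\pi u_{z,\pi}$ subject to $u\ge0$ and the $p$ constraints (\ref{eq:sysd}) for that zone. A basic solution has at most $p$ nonzero entries. After rounding these up, their sum is at most $|z|$ by (\ref{eq:sysb}), so we can assign the patterns to distinct cells.

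The constraints (\ref{eq:sysc}) and (\ref{eq:sysd}) now form a feasible transportation problem with integer data, which has an integer solution. Each heavy item thus receives its own pair $(j,G)$, where $G$ belongs to the pattern of cell $j$. Place the item at $E+Tj$, with $E$ as in the definition of admissibility. It lies in $\cE$ by (\ref{eq:zone}). By Lemma~\ref{lem:holder}, two heavy items have overlap at most $t+\epsilon/2+n\sqrt{2\eta/w}=t+3\epsilon/4$.

Place the light items at the origin, aligned with the container. Their overlap with any ellipsoid is at most $t+\epsilon$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $f^*\le t$, then (\ref{eq:sys}) has a solution.
\end{lemma}
\begin{proof}
Take an optimal configuration and discard the light items. Let $\phi$ be the odd function with
\[
\phi(y)=y\quad(0\le y\le1),\qquad \phi(y)=1+\frac{y-1}{1+\eta}\quad(y>1).
\]
For each item $i$ and coordinate $a$, write
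\[
\phi(c_{ia})=2Lm_{ia}+o_{ia},\qquad m_{ia}\in\Z,\quad|o_{ia}|\le L.
\]
If $m_{ia}$ is the $k$th smallest of the distinct positive values occurring in coordinate $a$, put $j_{ia}=k+\lfloor k/L\rfloor$. Treat negative values symmetrically, and put $j_{ia}=0$ if $m_{ia}=0$. Then $|j_{ia}|\le2N$, so the cell $j_i$ belongs to a zone $z_i$. Two items have the same cell exactly when they have the same vector $m_i$. Let $F_i$ be the translate of $E_i$ with center $o_i$, and choose $G_i\in\cG$ within distance $\eta$ of $F_i$. We verify three claims.

\emph{The pair $(z_i,G_i)$ is admissible for $i$.} We apply Lemma~\ref{lem:inward} to move $E_i$ to $F_i+Tj_{z_i}$. In a coordinate with $m_{ia}=0$, the new center is $\phi(c_{ia})$, which meets the hypothesis. Suppose that $m=m_{ia}\ge1$; the negative case is symmetric. The $a$th coordinate $\bar\jmath$ of $j_{z_i}$ satisfies $1\le\bar\jmath\le(1+1/L)j_{ia}\le(1+1/L)^2m$. Therefore
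\[
1\le T\bar\jmath+o_{ia}\le2L(1+1/L)^3m+o_{ia}\le\phi(c_{ia})+14m\le c_{ia}.
\]
The last step uses $c_{ia}-\phi(c_{ia})=\eta(\phi(c_{ia})-1)\ge\eta(L-1)m$.

\emph{Within a cell, the $G_i$ are distinct and form a pattern.} Let $i\ne i'$ share a cell, and suppose that $G_i$ meets $G_{i'}$. Then $|o_i-o_{i'}|\le2+2\eta\le3$. Since $\phi^{-1}-\mathrm{id}$ is $\eta$-Lipschitz, $c_i-c_{i'}$ differs from $o_i-o_{i'}$ by at most $3\eta$. A common translation therefore brings $E_i$ and $E_{i'}$ within distance $4\eta$ of $G_i$ and $G_{i'}$. Lemma~\ref{lem:holder} gives
\[
\ov(G_i,G_{i'})\le t+n\sqrt{8\eta/w}=t+\epsilon/2.
\]
As $i$ is heavy, $\ov(G_i,G_i)>t+\epsilon-n\eta>t+\epsilon/2$. Hence $G_i\ne G_{i'}$.

\emph{Every large zone has at least $p$ unused cells.} The map $k\mapsto k+\lfloor k/L\rfloor$ omits a residue class modulo $L+1$. Some factor of a large zone consists of at least $J_0/L=(L+1)p$ consecutive integers, so at least $p$ of them do not occur.

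Now set $v_{i,z_i,G_i}=1$, and let $u$ count the patterns of the used cells. Give unused small zones the empty pattern, and set all other variables to zero. The three claims yield (\ref{eq:sys}).
\end{proof}

In the following result we count arithmetic operations and comparisons. For rational data, the running time in bits is larger by a factor polynomial in $\log N$, $\kappa/\epsilon$, and the length of the longest datum. The coordinates of the output are algebraic numbers of bounded degree.

\begin{theorem}\label{th:global}
Algorithm~\ref{alg:global} returns $x\in X$ with $f(x)\le f^*+2\epsilon$. It can be implemented with $O\bigl((\kappa/\epsilon)^CN\log^nN+2^{(\kappa/\epsilon)^C}\bigr)$ operations, where $C$ depends only on $n$.
\end{theorem}
\begin{proof}
Since $f^*\le n$, Lemma~\ref{lem:complete} shows that the algorithm stops after $O(1/\epsilon)$ thresholds, at a value $t\le f^*+\epsilon$. Lemma~\ref{lem:sound} then gives the bound on $f(x)$.

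We use three facts from real algebraic geometry \cite{BPR}. A fixed first-order formula over the reals is equivalent to a fixed quantifier-free one. A point of a nonempty semialgebraic set of fixed description complexity can be found in $O(1)$ operations. Finally, $s$ polynomials of bounded degree realize $O(s^n)$ sign vectors on $\R^n$.

By the first two facts, each test of admissibility or of an inequality $\ov(G,G')\le t+\epsilon/2$ costs $O(1)$ operations, as does finding a witness $E$. The number of pairs $(z,G)$ is $s\le(\kappa/\epsilon)^{O(1)}\log^nN$. We compute the admissible pairs of all items, and group items with the same admissible pairs, in $O(Ns)$ operations. Admissibility depends on an item only through $(r_{i1},\dots,r_{in})\in\R^n$, so by the first and third facts there are $O(s^n)$ groups. We merge the variables $v$ within each group and replace the right side of (\ref{eq:sysc}) by the size of the group. This preserves solvability and integrality of the transportation problem.

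There are at most $(2J_0)^n$ small zones and $2^p$ patterns, so we can try all $2^{(\kappa/\epsilon)^{O(1)}}$ choices in (\ref{eq:sysa}). Each leaves a linear program with integer data and bit size $2^{(\kappa/\epsilon)^{O(1)}}(\log N)^{O(1)}$. It can be solved in time polynomial in this size, as can the programs in Lemma~\ref{lem:sound}. Writing out the placement takes $O(Ns)$ further operations. The stated bound follows, because $2^a(\log N)^b\le2^{2a}+(\log N)^{2b}=2^{2a}+O(N)$ for fixed $b$.
\end{proof}

\section{Local Refinement}\label{sec:local}

We next construct a descent method on $X$ itself. Its upper-level subproblem is a semidefinite program, as in \cite{UW}, but it needs neither a relaxation nor a trust region. As there, we assume that these programs are solved exactly.

\subsection{Bounding Overlap}

We recall the dual of the overlap problem from \cite[Section~4.1 and Lemma~A.1]{UW}. There is a fixed spectrahedron $\cD$, and a function of the form
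\[
\ell(M;E,E')=m_0+q^T(c-c')+\langle P,\Sigma\rangle+\langle P',\Sigma'\rangle,
\]
where $(m_0,q,P,P')$ is linear in $M$ and $P,P'\succeq0$ on $\cD$, with two properties.
\begin{itemize}
\item[(a)] $\ov(E,E')\le\ell(M;E,E')_+$ for all $M\in\cD$.
\item[(b)] If $\ov(E,E')>0$, then $\ov(E,E')=\min_{M\in\cD}\ell(M;E,E')$. The minimizers, called \emph{dual solutions}, are uniformly bounded for pairs near $(E,E')$.
\end{itemize}
For a family $M=(M_{ij})_{i<j}$ in $\cD$, write $\ell_{ij}(M,x)=\ell(M_{ij};E_i,E_j)$.

Given $x\in X$ with $f(x)>0$, let $M_{ij}(x)$ be the element of least norm in
\begin{equation}\label{eq:M}
\bigl\{M\in\cD:\ \ell(M;E_i,E_j)\le\max\bigl(\ov(E_i,E_j),f(x)/2\bigr)\bigr\}.
\end{equation}
If the overlap is at least $f(x)/2$, this is the set of dual solutions. Otherwise, dilate both ellipsoids about their centers until their overlap equals $f(x)/2$. A dual solution for the dilated pair lies in (\ref{eq:M}), because $P,P'\succeq0$. Thus $M(x)$ is well defined. By (b) and compactness, it is bounded whenever $f(x)$ is bounded away from zero.

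We call $\bar x\in X$ with $f(\bar x)>0$ \emph{stationary} if there are weights $\mu_{ij}\ge0$ with sum $1$, supported on pairs of maximal overlap, and dual solutions $\bar M_{ij}$ for these pairs, such that for some constant $C$,
\begin{equation}\label{eq:stat}
\sum\mu_{ij}\ell_{ij}(\bar M,x)\ge f(\bar x)-C|x-\bar x|^2\qquad\mbox{for all $x\in X$ near $\bar x$.}
\end{equation}
The left side is affine in $x$, and its negative gradient is then normal to $X$ at $\bar x$. So (\ref{eq:stat}) implies the Clarke-stationarity condition of \cite{UW}, with $X$ in place of their relaxed feasible set.

\subsection{Moving the Ellipsoids}

A step is a tuple $d=(e_i,W_i)_{i=1}^N$ with $e_i\in\R^n$ and $W_i$ skew-symmetric. Put
\[
x\oplus d:=\bigl(c_i+e_i,\ (I+W_i)\Sigma_i(I+W_i)^T\bigr)_{i=1}^N .
\]
We use the identity $(I+W)^T(I+W)=I+W^TW$, familiar from polar retractions on the rotation group. It shows that $(I+W_i)\Sigma_i(I+W_i)^T$ has the same eigenvalues as $\Sigma_i+\Sigma_i^{1/2}W_i^TW_i\Sigma_i^{1/2}$. Hence no semi-axis decreases, and the eigenvalues grow by $O(|W_i|^2)$.

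Let $\Pi(x\oplus d)$ be obtained by keeping the centers and principal directions of $x\oplus d$ and resetting the ordered semi-axes to their prescribed values. Each ellipsoid of $\Pi(x\oplus d)$ is \emph{contained} in the corresponding ellipsoid of $x\oplus d$. For bounded $d$, we also have $|\Pi(x\oplus d)-x|=O(|d|)$.

Containment $E_i\subset\cE$ is equivalent to $g_i(x)\le0$, where
\[
g_i(x):=\max_{|u|=1}\bigl(c_i^Tu+\sqrt{u^T\Sigma_iu}-|Ru|\bigr).
\]
Our subproblem is
\begin{equation}\label{eq:sub}
V(x,M):=\min_d\Bigl\{\max_{i<j}\ell_{ij}(M,x\oplus d)_++|d|^2:\ g_i(x\oplus d)\le0\mbox{ for all $i$}\Bigr\}.
\end{equation}
The functions $\ell_{ij}(M,x\oplus d)$ are convex quadratics in $d$. The functions $g_i(x\oplus d)$ are convex in $d$, and the constraints can be written as linear matrix inequalities by the S-procedure, as in \cite[Lemma~2.1]{UW}. We set $V=+\infty$ unless $x\in X$ and all $M_{ij}\in\cD$. Then $V$ is semialgebraic and lower semicontinuous.

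\begin{algorithm}[h]
\caption{Packing Ellipsoids with Exact Shapes}\label{alg:main}
\begin{algorithmic}
\STATE Given $\epsilon\in(0,1/2]$, compute $x^0$ by Algorithm~\ref{alg:global} with tolerance $\epsilon/2$;
\FOR{$k=0,1,2,\dots$}
\STATE If $f(x^k)=0$, set all later iterates equal to $x^k$ and {\bf stop};
\STATE Set $M^k=M(x^k)$, and solve (\ref{eq:sub}) at $(x^k,M^k)$ to obtain $d^k$;
\STATE Set $x^{k+1}=\Pi(x^k\oplus d^k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $V_k=V(x^k,M^k)$. The containment property of $\Pi$ gives $x^{k+1}\in X$. Together with (a) and the feasibility of $d=0$, it also gives
\begin{equation}\label{eq:desc}
f(x^{k+1})+|d^k|^2\le V_k\le f(x^k).
\end{equation}

\subsection{Technical Results}

The following condition serves as a constraint qualification.

\begin{assumption}\label{ass}
We have $r_{ia}\ne R_b$ for all $i$, $a$, and $b$.
\end{assumption}

\begin{lemma}\label{lem:slater}
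Under Assumption~\ref{ass}, for each $x\in X$ there is $d$ with $g_i(x\oplus d)<0$ for all $i$.
\end{lemma}
\begin{proof}
Take $e_i=-c_i$. Containment implies $\Sigma_i\preceq R^2$. Let $K$ be the kernel of $R^2-\Sigma_i$. If $K=\{0\}$, take $W_i=0$. Otherwise, it suffices to find a skew $W$ for which $W\Sigma_i-\Sigma_iW$ is negative definite on $K$, since then $(I+\tau W)\Sigma_i(I+\tau W)^T\prec R^2$ for small $\tau>0$.

If there is no such $W$, separation gives a nonzero $P\succeq0$ with range in $K$ and $\langle P,W\Sigma_i-\Sigma_iW\rangle=0$ for all skew $W$. Then $P$ commutes with $\Sigma_i$, so its range contains an eigenvector $u$ of $\Sigma_i$. As $R^2u=\Sigma_iu$, this contradicts Assumption~\ref{ass}.
\end{proof}

\begin{lemma}\label{lem:slope}
Let Assumption~\ref{ass} hold, and suppose that $f(x^k)\to\bar f>0$. There are $C,\Delta_0>0$ such that, for all large $k$ and all $(x,M)$ at distance $\Delta\le\Delta_0$ from $(x^k,M^k)$,
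\begin{equation}\label{eq:slope}
V(x,M)\ge V_k-C|d^k|\Delta-C\Delta^2.
\end{equation}
Moreover, every accumulation point of $\{x^k\}$ is stationary.
\end{lemma}
\begin{proof}
Constants in this proof may depend on the instance and on $\bar f$, but not on $k$. The $M^k$ are bounded, and $d^k\to0$ by (\ref{eq:desc}). The first term in (\ref{eq:sub}) is at least $\bar f>0$ at $d^k$. By Lemma~\ref{lem:slater}, there are multipliers $\mu_{ij}\ge0$ with sum $1$ and $\nu_i\ge0$, depending on $k$, such that $d^k$ minimizes
\[
\cL(d):=\sum\mu_{ij}\ell_{ij}(M^k,x^k\oplus d)+\sum\nu_ig_i(x^k\oplus d)+|d|^2
\]
with value $V_k$. Strong convexity gives $\cL(d)\ge V_k+|d-d^k|^2$. Since $X$ is compact, the steps in Lemma~\ref{lem:slater} can be chosen bounded and with a uniform margin. Evaluating $\cL$ at them shows that $\nu$ is bounded.

If $\mu_{ij}>0$, then $\ell_{ij}(M^k,x^k\oplus d^k)=V_k-|d^k|^2\ge\bar f$. For large $k$ this forces $\ell_{ij}(M^k,x^k)>f(x^k)/2$, so by (\ref{eq:M}), $M^k_{ij}$ is a dual solution at $x^k$.

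Now let $(x,M)$ lie in the domain of $V$. The matrices with a given spectrum form a compact orbit of the rotation group. So for small $\Delta_0$ we can write $\Sigma_i=\exp(U_i)\Sigma_i^k\exp(U_i)^T$ with $U_i$ skew and $h:=(c_i-c_i^k,U_i)_i=O(\Delta)$. For bounded $d$, expanding $(I+W_i)\exp(U_i)$ gives
\begin{equation}\label{eq:shift}
|x\oplus d-x^k\oplus(d+h)|=O\bigl(\Delta(|d|+\Delta)\bigr).
\end{equation}

Let $d$ solve (\ref{eq:sub}) at $(x,M)$; it is bounded, as $|d|^2\le V(x,M)$. When $\mu_{ij}>0$, optimality of $M^k_{ij}$ gives $\ell_{ij}(M,x^k)\ge\ell_{ij}(M^k,x^k)$. Since $\ell_{ij}$ is linear in $M$ and affine in $x$, it follows that
\[
\ell_{ij}(M,x\oplus d)\ge\ell_{ij}(M^k,x\oplus d)-O\bigl(\Delta(|d|+\Delta)\bigr).
\]
The $g_i$ are Lipschitz on the sets involved. Using (\ref{eq:shift}) and writing $\xi=|d+h-d^k|$, we obtain
\begin{align*}
V(x,M)&\ge\sum\mu_{ij}\ell_{ij}(M,x\oplus d)+\sum\nu_ig_i(x\oplus d)+|d|^2\\
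&\ge\cL(d+h)-O\bigl(\Delta(|d|+\Delta)\bigr)\\
&\ge V_k+\xi^2-O\bigl(\Delta(|d^k|+\xi+\Delta)\bigr).
\end{align*}
Minimizing over $\xi$ proves (\ref{eq:slope}).

The same estimate with $M=M^k$ and $d=0$ gives
\[
\sum\mu_{ij}\ell_{ij}(M^k,x)\ge\cL(h)-O(|x-x^k|^2)\ge V_k-O(|x-x^k|^2)
\]
for $x\in X$ near $x^k$. Pass to a subsequence along which $(x^k,M^k,\mu)$ converges to $(\bar x,\bar M,\bar\mu)$. When $\bar\mu_{ij}>0$, both $\ell_{ij}(\bar M,\bar x)$ and the overlap of the pair at $\bar x$ equal $\bar f$. Hence (\ref{eq:stat}) holds.
\end{proof}

\subsection{Convergence}

We need two facts about a lower semicontinuous semialgebraic function $V$; see \cite{BDLS} and \cite[Lemma~6]{BST}. First, $V$ has finitely many critical values, that is, values at points where $0\in\partial V$. Second, if $V\equiv\bar f$ on a compact set $Z$, there are $\theta\in(1/2,1)$ and $C,\delta>0$ such that
\begin{equation}\label{eq:KL}
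(V(z)-\bar f)^\theta\le C\dist(0,\partial V(z))
\end{equation}
whenever $\dist(z,Z)<\delta$ and $\bar f<V(z)<\bar f+\delta$.

Our main theorem follows. We state it without the normalization $r=1$.

\begin{theorem}\label{th:main}
For every instance of (\ref{eq:P}) and every $\epsilon\in(0,1/2]$, the iterates of Algorithm~\ref{alg:main} lie in $X$, the values $f(x^k)$ are nonincreasing, and the following hold.
\begin{itemize}
\item[(i)] We have $f(x^k)\le f^*+\epsilon r$ for all $k\ge0$. The point $x^0$ is computed in
\[
O\bigl((\kappa/\epsilon)^CN\log^nN+2^{(\kappa/\epsilon)^C}\bigr)
\]
operations, where $C$ depends only on $n$.
\item[(ii)] Let Assumption~\ref{ass} hold. Either $f(x^k)\to0$, in which case every accumulation point is a global solution, or $\sum_k|x^{k+1}-x^k|<\infty$ and the whole sequence converges to a stationary point of (\ref{eq:P}).
\item[(iii)] Let Assumption~\ref{ass} hold. There is $\epsilon_0>0$, depending on the instance, such that $f(x^k)\to f^*$ whenever $\epsilon\le\epsilon_0$. In particular, the limit in (ii) is then a global solution.
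\end{itemize}
\end{theorem}
\begin{proof}
Scale so that $r=1$. Feasibility, monotonicity, and (i) follow from Theorem~\ref{th:global} and (\ref{eq:desc}). Let $\bar f=\lim f(x^k)$. If $\bar f=0$, then $f^*=0$, and (ii) and (iii) follow from continuity of $f$. Suppose that $\bar f>0$.

The sequence $z^k=(x^k,M^k)$ is bounded. Let $Z$ be its compact set of accumulation points, and take $\bar z\in Z$. Lower semicontinuity gives $V(\bar z)\le\bar f$, while taking limits in (\ref{eq:slope}) gives $V(z)\ge\bar f-C|z-\bar z|^2$ near $\bar z$. Thus $V(\bar z)=\bar f$ and $0\in\partial V(\bar z)$. So $\bar f$ is a critical value of $V$ in $[f^*,f^*+\epsilon]$. The function $V$ does not depend on $\epsilon$, so (iii) holds for any $\epsilon_0$ such that $(f^*,f^*+\epsilon_0]$ contains no critical value.

By (\ref{eq:slope}), $z^k$ is a local minimizer of $V(z)+C|d^k||z-z^k|+C|z-z^k|^2$. Fermat's rule and the sum rule \cite[10.1 and 10.10]{RW} give $\dist(0,\partial V(z^k))\le C|d^k|$. Put $v_k=V_k-\bar f$. By (\ref{eq:desc}), we have $v_{k+1}\ge0$ and $v_k-v_{k+1}\ge|d^k|^2$. In particular, $d^k=0$ if $v_k=0$. For large $k$ with $v_k>0$, inequality (\ref{eq:KL}) gives $v_k^\theta\le C'|d^k|$, and concavity yields
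\[
v_k^{1-\theta}-v_{k+1}^{1-\theta}\ge(1-\theta)v_k^{-\theta}|d^k|^2\ge\frac{1-\theta}{C'}|d^k|.
\]
Hence $\sum|d^k|<\infty$. Since $|x^{k+1}-x^k|=O(|d^k|)$, the sequence has finite length. Its limit is stationary by Lemma~\ref{lem:slope}.
\end{proof}

The proof of (ii) applies to any starting point in $X$, so the descent steps can be used on their own.

\section{Limits on the Attainable Accuracy}\label{sec:hard}

The exponential time hypothesis (ETH) \cite{IP} implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

\begin{theorem}\label{th:hard}
Fix $n\ge2$, and consider rational instances with $\kappa\le16n$. Unless P${}={}$NP, no algorithm computes $f^*$ to within $\epsilon r$ in time polynomial in $1/\epsilon$ and the input length. Under ETH, there is $\gamma>0$ such that no algorithm does so in time $2^{\epsilon^{-\gamma}}$ times a polynomial in the input length.
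\end{theorem}

A \emph{bead} of length $a\ge1$ is an ellipsoid with semi-axes $(a,1,\dots,1)$. It is \emph{aligned} if its long axis lies on the first coordinate axis. Let $s(a,a';t)$ be the largest distance between the centers of aligned beads of lengths $a$ and $a'$ at which their overlap is at least $t$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:beads}
Let $a_0=16n$ and $t_0=n+1$. There are algebraic numbers $b_0\in(2,t_0)$, $s_0>0$, and $p_0>p_1>0$ with the following properties. Aligned beads with lengths near $a_0$ or $b_0$ have overlap at least $t$, for $t$ near $t_0$, exactly when their centers are at distance at most $s$. For small $y$, $y'$, and $t-t_0$,
\begin{align*}
s(a_0-y,a_0-y';t)&=s_0-p_0(y+y')+O(y^2+y'^2+|t-t_0|),\\
s(a_0-y,b_0-y';t)&=s_0/2-p_1y-y'+O(y^2+y'^2+|t-t_0|).
\end{align*}
Moreover, $s(b_0-y,b_0-y';t)$ lies between a positive constant and $2s_0/3$.
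\end{lemma}

{\em Proof of Theorem~\ref{th:hard}}.
We reduce from numerical matching with target sums, which is strongly NP-complete \cite[Problem~SP17]{GJ}. The input consists of positive integers $x_i,y_i,z_i$, $i=1,\dots,m$, with $\sum x_i+\sum y_i=\sum z_i$. The question is whether the $x_i$ can be paired with the $y_i$ so that the sums form the multiset of the $z_i$. Let $H$ be an integer exceeding all these numbers and a large constant depending on $n$.

\emph{An ordering problem.} Form two lists. The list $A$ contains the numbers $4H+x_i$, the numbers $6H+y_i$, and $m+1$ zeros. The list $\Gamma$ contains the numbers $4H+x_i$, $6H+y_i$, and $10H+z_i$. Note that $\sum\Gamma=2\sum A$. For orderings $A_0,\dots,A_{3m}$ and $\Gamma_1,\dots,\Gamma_{3m}$, put
\[
\Xi:=p_0(A_0+A_{3m})+(p_0-p_1)\sum_{l=1}^{3m}(A_{l-1}+A_l-\Gamma_l)_+ .
\]
Either $\Xi=0$ or $\Xi\ge p_0-p_1$. We claim that $\Xi=0$ is attainable exactly when a matching exists.

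Given a matching, list the matched pairs with zeros between them and at both ends. Conversely, if $\Xi=0$, both ends are zero, and comparing totals gives $A_{l-1}+A_l=\Gamma_l$ for every $l$. By size, each $10H+z_i$ must be the sum of an $x$-entry and a $y$-entry, and every other $\Gamma_l$ must be the sum of a zero and a nonzero entry. Each nonzero entry occurs in two sums. The sums involving a zero use up one copy of the multiset of nonzero entries, so the remaining sums form a matching.

\emph{The instance.} Put
\[
\omega=mH,\qquad\sigma=\omega^{-3},\qquad\tau=\omega^{-5},\qquad\rho=1+\omega^{-24},\qquad
\Lambda=3ms_0-2\sigma p_0\textstyle\sum A.
\]
Create a long bead of length $a_0-\sigma A_l$ for each entry of $A$. Create a short bead of length $b_0-\sigma(p_0-p_1)\Gamma_l/2$, rounded to a rational within $\tau$, for each entry of $\Gamma$. The container has semi-axes $(R_1,\rho,\dots,\rho)$, where $R_1$ is rational and $D:=R_1\sqrt{1-\rho^{-2}}$ satisfies
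\[
\bigl|2D-\Lambda-\sigma(p_0-p_1)/2\bigr|\le\tau.
\]

Suppose that a bead of length $a$, with center $c$ and unit axis $e$, lies in the container. For unit vectors $u$ orthogonal to the first axis, we have
\[
|c^Tu|+\sqrt{1+(a^2-1)(e^Tu)^2}\le\rho.
\]
So the bead is within distance $O(\omega^{-12})$ of the aligned bead with the same $c_1$. By Lemma~\ref{lem:holder}, after rescaling, aligning all beads changes each overlap by $O(\omega^{-6})<\tau$. Since the bead contains $c+B$, we also have $|c_1|\le D$. Conversely, by formula (\ref{eq:z}) below, an aligned bead fits whenever $|c_1|\le D\sqrt{1-a^2\rho^2/R_1^2}$, and this bound is $D-O(\tau)$.

Let $|t-t_0|\le2\tau$. Consider aligned long beads $A_{l-1}$ and $A_l$ with the short bead $\Gamma_l$ between them. By Lemma~\ref{lem:beads}, the three overlaps can all be less than $t$ exactly when the distance between the long beads exceeds a threshold equal to
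\[
s_0-\sigma p_0(A_{l-1}+A_l)+\sigma(p_0-p_1)(A_{l-1}+A_l-\Gamma_l)_++O(\sigma^2H^2+\tau).
\]
The sum of these thresholds over $l$ is
\begin{equation}\label{eq:span}
\Lambda+\sigma\Xi+O(\sigma/\omega).
\end{equation}

\emph{If a matching exists,} take orderings with $\Xi=0$. Place long and short beads alternately, exceeding each threshold for $t_0$ by $\tau$. By (\ref{eq:span}), the row fits in the container. All other pairs are too far apart to have overlap $t_0$, by Lemma~\ref{lem:beads}. Thus $f^*<t_0$.

\emph{If $f^*\le t_0+\tau$,} align an optimal configuration. All overlaps are then less than $t_0+2\tau$, and all centers lie in $[-D,D]$. The $3m+1$ long beads already span at least $3ms_0-O(\omega^{-2})$, while $2D=3ms_0+O(\omega^{-2})$. A short bead outside their range, or two short beads in one gap, would increase this lower bound by a positive constant. Hence each gap contains exactly one short bead. Comparing (\ref{eq:span}) with $2D$ gives $\Xi<p_0-p_1$, so a matching exists.

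We have $r,\kappa\le16n$, so computing $f^*$ with $\epsilon=\tau/(48n)$ decides the matching problem. The construction takes polynomial time, and $1/\epsilon$ is polynomial in the unary length of the matching instance. This proves the first statement. Composing with a polynomial reduction from 3-SAT gives $1/\epsilon\le\nu^{C}$ for some constant $C$, and the second statement follows with $\gamma=1/(2C)$. \qquad\endproof

\section{Discussion}

For fixed dimension and aspect ratio, the min-max-overlap problem can be solved to any fixed fraction of the largest semi-axis in nearly linear time. When $\kappa\le16n$, Theorems~\ref{th:main} and~\ref{th:hard} determine the cost of accuracy under ETH as $2^{\epsilon^{-\Theta(1)}}$, up to factors polynomial in the input length.

The exponent $C$ in our upper bound is large, so Algorithm~\ref{alg:global} is a complexity result and not a practical method. The descent steps of Algorithm~\ref{alg:main} require only semidefinite programs like those in \cite{UW}, but we have not tested them numerically. We give no explicit bound on $\epsilon_0$, and we do not know whether parts (ii) and (iii) of Theorem~\ref{th:main} need Assumption~\ref{ass}. It also remains open whether the dependence on $\kappa$ can be removed, and whether the lower bound persists for spherical containers.

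\appendix
\section{Technical Results for Aligned Beads}

We prove Lemma~\ref{lem:beads}. Consider a spheroid with semi-axes $(\alpha,\beta,\dots,\beta)$, where $0\le\alpha\le a$ and $0\le\beta\le1$, coaxial with an aligned bead of length $a$ and offset from it by $z\ge0$. It lies in the bead exactly when
\[
(z+\alpha y)^2/a^2+\beta^2(1-y^2)\le1\qquad\mbox{for all $y\in[-1,1]$.}
\]
Maximizing this quadratic shows that the largest admissible offset is
\begin{equation}\label{eq:z}
z_a(\alpha,\beta)=
\begin{cases}
a-\alpha, & a\beta^2\le\alpha,\\
\sqrt{(1-\beta^2)(a^2-\alpha^2/\beta^2)}, & a\beta^2>\alpha.
\end{cases}
\end{equation}
For $\beta>0$ this can be written as $z_a^2=(a-\alpha)^2-(a\beta-\alpha/\beta)_+^2$, so $z_a$ is continuously differentiable where it is positive. The condition $c+SB\subset E$ is convex in $(c,S)$, so $z_a$ is concave. Containment of the central cross-section gives $z_a\le a\sqrt{1-\beta^2}$.

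Put $k=n-1$ and $\zeta_a(\beta)=z_a(t-k\beta,\beta)$. If two aligned beads have overlap at least $t$, they contain a common ellipsoid of trace $t$. Averaging its parameters over the orthogonal maps that fix the first axis produces a coaxial spheroid of trace $t$ in both. Hence the overlap is at least $t$ exactly when the distance between the centers is at most
\begin{equation}\label{eq:s}
s(a,a';t)=\max_\beta\,\bigl(\zeta_a(\beta)+\zeta_{a'}(\beta)\bigr),
\end{equation}
the maximum being over the common domain.

Now let $a=a_0$ and $t=t_0$, and write $\zeta=\zeta_{a_0}$, which is defined on $[0,1]$. Let $\beta_0$ maximize $\zeta(\beta)$, and let $\beta_1$ maximize $\zeta(\beta)+k\beta$. Comparison with $\beta=0$ gives $\zeta(\beta_i)\ge a_0-t_0-k=7a_0/8$, and therefore $\beta_i<1/2$. In the first case of (\ref{eq:z}), which includes all small $\beta$, we have $\zeta'=k$. So both maximizers are interior and belong to the second case, with $\zeta'(\beta_0)=0$ and $\zeta'(\beta_1)=-k$. By concavity, $\beta_0<\beta_1$.

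In the second case, put $Q=a\beta-\alpha/\beta=a\beta-t/\beta+k$. Since $Q\le a\beta$,
\[
\tfrac12(\zeta^2)''=k^2-(a+t/\beta^2)^2+2tQ/\beta^3\le k^2-a^2<0.
\]
Hence $\zeta''<0$ there. Define
\[
\alpha_1=t_0-k\beta_1,\qquad b_0=\alpha_1+\zeta(\beta_0)-\zeta(\beta_1),\qquad s_0=2\zeta(\beta_0).
\]
The maximizing properties of $\beta_0$ and $\beta_1$ give $2<\alpha_1<b_0<t_0$. Also $b_0\beta_1^2<t_0/4<\alpha_1$. So for $(b,\beta,t)$ near $(b_0,\beta_1,t_0)$, we have $\zeta_b(\beta)=b-t+k\beta$.

It follows that $\beta_1$ maximizes the concave function $\zeta+\zeta_{b_0}$, with value $s_0/2$, while $\beta_0$ maximizes $2\zeta$, with value $s_0$. Both maximizers are nondegenerate. By the implicit function theorem and concavity, $s$ is analytic near $(a_0,b_0,t_0)$ and near $(a_0,a_0,t_0)$. Its partial derivatives are those of the maximand in (\ref{eq:s}). In the second case of (\ref{eq:z}),
\[
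\frac{\partial\zeta_a}{\partial a}=\frac{a\sqrt{1-\beta^2}}{\sqrt{a^2-(t/\beta-k)^2}},
\]
which is positive and strictly decreasing in $\beta$. Taking $p_i$ to be its value at $(a_0,\beta_i,t_0)$ gives $p_0>p_1>0$ and the two expansions. All these constants are algebraic, being defined by first-order formulas with rational coefficients.

Finally, for $b,b'$ near $b_0$ and $t$ near $t_0$, the choice $\beta=\beta_1$ in (\ref{eq:s}) gives $s(b,b';t)\ge b_0-\alpha_1>0$. Monotonicity of overlap under inclusion gives $s(b,b';t)\le s(a_0,b';t)\le2s_0/3$. \qquad\endproof

\begin{thebibliography}{99}
\bibitem{ABGKMW} P. Acharya, S. Bhore, A. Gupta, A. Khan, B. Mondal, and A. Wiese, \emph{Approximation schemes for geometric knapsack for packing spheres and fat objects}, ICALP 2024; arXiv:2404.03981.
\bibitem{Alt} H. Alt, K. Buchin, S. Chaplick, O. Cheong, P. Kindermann, C. Knauer, and F. Stehn, \emph{Placing your coins on a shelf}, J. Comput. Geom., 9 (2018).
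\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BKMPP} T. Berthold, D. Kamp, G. Mexi, S. Pokutta, and I. P\'olik, \emph{Out-of-the-box global optimization for packing problems: New models and improved solutions}, arXiv:2605.04850.
\bibitem{BLM} E. G. Birgin, R. D. Lobato, and J. M. Mart\'{\i}nez, \emph{Packing ellipsoids by nonlinear optimization}, J. Global Optim., 65 (2016), pp. 709--743.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim., 18 (2007), pp. 556--572.
\bibitem{BP} J. Bolte and E. Pauwels, \emph{Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs}, Math. Oper. Res., 41 (2016), pp. 442--465.
\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp. 459--494.
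\bibitem{CDM} V. G. Chagas, E. Dell'Arriva, and F. K. Miyazawa, \emph{A framework for efficient approximation schemes on geometric packing problems of $d$-dimensional fat objects}, arXiv:2405.00246.
\bibitem{DFL} E. D. Demaine, S. P. Fekete, and R. J. Lang, \emph{Circle packing for origami design is hard}, arXiv:1008.1224.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{GH} D. Greenstein and N. Hallak, \emph{Achieving directional-stationarity from a single random direction step}, arXiv:2605.22045.
\bibitem{HM} D. S. Hochbaum and W. Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM, 32 (1985), pp. 130--136.
\bibitem{IP} R. Impagliazzo and R. Paturi, \emph{On the complexity of $k$-SAT}, J. Comput. System Sci., 62 (2001), pp. 367--375.
\bibitem{KK} N. Karmarkar and R. M. Karp, \emph{An efficient approximation scheme for the one-dimensional bin-packing problem}, FOCS 1982, pp. 312--320.
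\bibitem{LHP} H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, \emph{Finding directional stationary points of DC programs}, arXiv:2605.15838.
\bibitem{LP} R. Liu and S. Pan, \emph{Convergence analysis of inexact MBA method for constrained upper-$\mathcal{C}^2$ optimization problems}, arXiv:2511.09940.
\bibitem{MPSSW} F. K. Miyazawa, L. L. C. Pedrosa, R. C. S. Schouery, M. Sviridenko, and Y. Wakabayashi, \emph{Polynomial-time approximation schemes for circle and other packing problems}, Algorithmica, 76 (2016), pp. 536--568.
\bibitem{SDM} L. de Oliveira Silva, E. Dell'Arriva, and F. K. Miyazawa, \emph{Geometric bin packing beyond convexity: Approximation schemes without augmentation}, arXiv:2611.04829.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{UW} C. Uhler and S. J. Wright, \emph{Packing ellipsoids with overlap}, SIAM Rev., 55 (2013), pp. 671--706; arXiv:1204.0235.
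\end{thebibliography}

\end{document}
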